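# ALMOST EVERY WIDE MULTILAYER TRANSFORMER BECOMES TURING COMPLETE UNDER A CHANGE OF VOCABULARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proofs that chain-of-thought (CoT) Transformers simulate Turing machines usually set the attention and feed-forward weights by hand. We show that these weights can be left almost arbitrary. Consider a decoder with full causal softmax attention, RMS normalization, analytic feed-forward maps such as SwiGLU, and either standard rotary positional encoding or none. Suppose its depth is $L\ge2$, its width is at least $6L+1$, and its head dimension is at least 6. For all weights outside a closed set of measure zero, and for every Turing machine, we construct a finite vocabulary under which greedy decoding simulates the machine forever. We choose only a prompt and the untied embedding and unembedding vectors, which are real-valued and depend on the weights. Input symbols are supplied on request, and $T$ steps on $S$ tape cells cost $(T2^S)^{O(1)}$ tokens. All embeddings can lie arbitrarily close to one vector. The printed output is certified over the infinite horizon against prompt perturbations of a fixed positive radius. The proof turns a recent upper bound on the propagation of local perturbations into an asymptotic formula, and uses the logarithmic term of that formula as a clock.

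## 1 INTRODUCTION

Softmax attention dilutes local changes. Anonymous (2027) shows that, under Lipschitz and diffuse-attention conditions, a perturbation of size $\varepsilon$ at position $i$ moves the logits at context length $t$ by
$$O\big(\varepsilon\,(1+\log(t/i))^{L-1}/t\big).$$
Comparing this drift with decision margins certifies a finite prefix of a greedy trajectory. The bound does not say what such fading signals can do when a decoder keeps producing them and reacting to them. That determines how complicated long trajectories can be, and how far their certification can go.

Specially designed Transformers can carry out any computation (Pérez et al., 2021; Merrill & Sabharwal, 2024; Jiang et al., 2025). These constructions say little about a network whose weights came from elsewhere. Experiments suggest that frozen random networks can also run algorithms once their embeddings are fitted (Zhong & Andreas, 2024; Lewandowski et al., 2026). Those experiments use bounded tasks, or a modified decoder that supplies the unbounded memory.

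**Research question.** *Can the diluted influence of local perturbations sustain unbounded, reliable computation in a Transformer whose layers we do not choose?*

It can, for almost all weights. We call the stack of decoder layers the *body*.

**Theorem 1.1 (Informal; formalized in Section 3.3).** *Fix an analytic pre-normalized softmax architecture with depth $L\ge2$, width at least $6L+1$, head dimension at least 6, and standard rotary encoding or none. For almost every body and every Turing machine, there are a finite untied vocabulary and a prompt, depending on both, under which greedy decoding prints the machine's output. Input is supplied on request. The first $T$ steps on $S$ cells take $(T2^S)^{O(1)}$ tokens. The entire printed output is unchanged by all sufficiently small perturbations of the prompt embeddings before the last position.*

Almost all tokens in our trajectory share one *blank* embedding. Occasionally the decoder emits a short word of slightly perturbed blanks. Because these words are sparse, their effects add. We choose each word so that its effect on five output coordinates is a constant times $1/t$, which makes those coordinates registers. On a sixth coordinate we keep a term proportional to $\log(t/i)/t$. This term eventually triggers the next word, at a rate that keeps the words sparse. The same coordinate locks the words to a common rotary phase.

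The contributions are:

- An asymptotic formula for sparse perturbations of a constant context, valid at every depth and with rotary encoding (Theorem 3.1).
- A finite rank condition that holds for almost every body of the stated size and implies universality under a change of vocabulary (Proposition 3.3 and Theorem 3.4).
- Two consequences for certification in these models. Printed output can be certified forever against small prompt perturbations. Deciding whether it survives the substitution of one input symbol is impossible in general (Corollary 3.6).

## 2 RELATED WORK

**Universality of designed and frozen Transformers.** Pérez et al. (2021) and Merrill & Sabharwal (2024) use hard attention. Jiang et al. (2025) simulate counter machines using softmax attention with logarithmically scaled scores. Brösamle & Eckstein (2026) treat low precision with models that grow with the horizon. All of these works construct the body.

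Two results are closest to ours. Liu et al. (2026) prove that almost every Transformer in their class can emulate a class of smaller Transformers after a change of embedding. The width they need is proportional to $H^L$ for $H$ heads. Our width is linear in $L$ and independent of $H$, and we emulate no other network. Lewandowski et al. (2026) learn codebooks that make particular random models universal under an extended decoder, which reads from the front of a queue and appends to its back. We prove an almost-everywhere theorem for full-context greedy decoding.

Qiao et al. (2026) obtain a probability-zero result for Turing completeness by varying the output bias. There is no conflict, since our output layer is chosen after the body and is not generic.

**Propagation analysis.** Single-token influence is bounded by Hahn (2020), Barbero et al. (2024), and Anonymous (2027). The first step of our propagation proof is the recurrence of the last paper. Chowdhury (2026) derives influence kernels for simplified causal models, and Xiang (2026) studies how prompt influence decays at different depths. Expansions around a repeated token also appear in work on parameter extraction (arXiv:2612.30743). Encoding a tape in counters is classical (Minsky, 1967; Fischer et al., 1968), as is averaging over a Diophantine rotation.

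## 3 UNIVERSALITY GUARANTEES FOR FROZEN TRANSFORMERS

### 3.1 Notation and Problem Setup

**The body.** Let $\mathrm N(x)=x/\sqrt{\epsilon_0+\|x\|^2/d}$ on $\mathbb R^d$, with $\epsilon_0>0$. Normalization gains are absorbed into the adjacent matrices. Given embeddings $h_t^{(0)}=e_t$, layer $\ell$ computes

$$h_t^{(\ell)}=f_\ell\left(h_t^{(\ell-1)}+\sum_{a=1}^H\frac{\sum_{w\le t}\mathcal K_{\ell a}\big(h_t^{(\ell-1)},h_w^{(\ell-1)},(t-w)\omega\big)\,v_{\ell a}\big(h_w^{(\ell-1)}\big)}{\sum_{w\le t}\mathcal K_{\ell a}\big(h_t^{(\ell-1)},h_w^{(\ell-1)},(t-w)\omega\big)}\right).$$

Here $f_\ell(x)=x+\mathrm{MLP}_\ell(\mathrm N(x))$, $v_{\ell a}(y)=O_{\ell a}V_{\ell a}\mathrm N(y)$, and
$$\mathcal K_{\ell a}(x,y,\phi)=\exp\big\langle Q_{\ell a}\mathrm N(x),\ \mathrm{Rot}(\phi)K_{\ell a}\mathrm N(y)\big\rangle .$$

The entries of $\omega\in\mathbb R^m$ form a basis of the additive group generated by the rotary frequencies. The $j$th frequency is therefore $\langle n_j,\omega\rangle$, where the vectors $n_j$ generate $\mathbb Z^m$. For $\phi\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, the matrix $\mathrm{Rot}(\phi)$ rotates the $j$th coordinate pair by $\langle n_j,\phi\rangle$. A model without positional encoding has $m=0$.

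**Conditions.**

- **B1.** We have $L\ge2$, $d\ge6L+1$, $H\ge1$, and head dimension at least 6.
- **B2.** Each MLP is jointly real-analytic in its weights and input, and vanishes identically for some weights.
- **B3.** There are $c,\nu>0$ with $|e^{\mathrm i\langle k,\omega\rangle}-1|\ge c\|k\|^{-\nu}$ for all nonzero $k\in\mathbb Z^m$.

B2 covers SwiGLU and GELU. B3 holds whenever the frequencies are algebraic (Lemma A.2). This includes the standard choice of rational powers of an integer base (Su et al., 2024), and any frequencies stored as floating-point numbers.

**Vocabularies and trajectories.** A *vocabulary* is a finite set of tokens. Each token $v$ has an embedding and an unembedding row $W_v$, and prints either one symbol or nothing. Its logit at context length $t$ is $\langle W_v,\mathrm N(h_t^{(L)})\rangle$.

Some tokens are *requests*. After a request, the token for the next input symbol is appended in place of a generated token. An end marker is supplied once the input is exhausted.

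A trajectory is **$\rho$-admissible** if:

1. each prompt embedding except the last is perturbed by a fixed vector of norm at most $\rho$;
2. every token generated at context length $t$ has logit within $t^{-2}$ of the maximum.

Clean greedy decoding is admissible under every tie-breaking rule.

**Problem setup.** A *machine* is a deterministic Turing machine with one work tape and with instructions to print a symbol and to request the next input symbol. Given a body and a machine, we seek a vocabulary and a prompt such that every admissible trajectory performs exactly the machine's prints and requests, in order. For a machine without input, this concerns plain generation from a fixed prompt.

### 3.2 Propagation of Sparse Perturbations

Fix a blank embedding $\bar e\ne0$. In an all-blank context, all positions have the same states $\bar h^{(\ell)}$, because each head averages identical values. Let $\bar b_\ell=\sum_av_{\ell a}(\bar h^{(\ell-1)})$ and define
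$$\Phi_0(e)=e,\qquad \Phi_\ell(e)=f_\ell(\Phi_{\ell-1}(e)+\bar b_\ell),\qquad A_\ell=Df_\ell(\bar h^{(\ell-1)}+\bar b_\ell).$$

Rescale each kernel by a constant so that $\mathcal K_{\ell a}(\bar h^{(\ell-1)},\bar h^{(\ell-1)},\cdot)$ has mean one on $\mathbb T^m$. This does not change the model. Put
$$G_\ell(y,\phi)=\sum_a\mathcal K_{\ell a}(\bar h^{(\ell-1)},y,\phi)\big(v_{\ell a}(y)-v_{\ell a}(\bar h^{(\ell-1)})\big),\qquad B_\ell(\phi)=D_yG_\ell(\bar h^{(\ell-1)},\phi).$$

A *field* is a tuple $\mathbf F=(F_1,\dots,F_L)$ of functions $\mathbb T^m\to\mathbb R^d$. The field of a context and the field of a single embedding are
$$\mathbf F_t=\Big(\sum_{w\le t}G_\ell(h_w^{(\ell-1)},\,\cdot-w\omega)\Big)_{\ell\le L},\qquad \mathbf g(e)=\big(G_\ell(\Phi_{\ell-1}(e),\cdot)\big)_{\ell\le L}.$$

Define linear operators by $Y_0=0$ and
$$Y_\ell\mathbf F=A_\ell(Y_{\ell-1}\mathbf F+F_\ell),\qquad(\mathcal L\mathbf F)_\ell=B_\ell*Y_{\ell-1}\mathbf F,$$
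where convolution uses the uniform probability measure. The operator $\mathcal L$ commutes with translations. It is strictly triangular in the layers, so $\mathcal L^L=0$ and $e^{\lambda\mathcal L}$ is a polynomial in $\lambda$ of degree less than $L$.

**Theorem 3.1 (Sparse propagation).** *Assume B2 and B3. Suppose that, for every $t$,*
$$\|e_t-\bar e\|\le1,\qquad\sum_{w\le t}\|e_w-\bar e\|\le t^{1/8}.\tag{1}$$

*(a) We have $h_t^{(L)}=\Phi_L(e_t)+O(t^{-7/8})$.*

*(b) If $e_t=\bar e$, then $t\,(h_t^{(L)}-\bar h^{(L)})=(Y_L\mathbf F_t)(t\omega)+O(t^{-3/4})$.*

*(c) For fixed $D$ and $1\le s\le t\le Ds$, in the $C^3$ norm,*
$$\mathbf F_t=e^{\log(t/s)\mathcal L}\mathbf F_s+\sum_{s<w\le t}e^{\log(t/w)\mathcal L}\mathbf g(e_w)(\cdot-w\omega)+O(s^{-3/4}).\tag{2}$$

*The constants depend only on the body, $\bar e$, and $D$.*

For a single perturbation, this identifies the polynomial behind the logarithmic factor in the bound of Anonymous (2027).

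**Corollary 3.2 (One perturbation).** *Assume B2 and B3. Let the context be blank except at position $i\ge2$, where $\|e_i-\bar e\|\le1$. For $t>i$ and $\lambda=\log(t/i)$,*
$$t\,(h_t^{(L)}-\bar h^{(L)})=\big(Y_Le^{\lambda\mathcal L}\mathbf g(e_i)\big)\big((t-i)\omega\big)+O\big(i^{-3/4}(1+\lambda)^{L-1}\big).$$

### 3.3 Universality Certificates

Let $B_\ell[k]$ be the $k$th Fourier coefficient of $B_\ell$. Define matrices $\Pi_{k,q}$ by
$$A_L(I+zB_L[k])\cdots A_1(I+zB_1[k])=\sum_{q=0}^L\Pi_{k,q}z^q .$$

Call the body **controllable at $\bar e$** if $\bar h^{(L)}\ne0$, every $A_\ell$ is invertible, and some $P\in\mathbb R^{6\times d}$ with $P\bar h^{(L)}=0$ satisfies
$$\operatorname{rank}\begin{pmatrix}P\Pi_{k,1}\\ \vdots\\ P\Pi_{k,L}\end{pmatrix}=6L\qquad\text{for all }k\in\mathbb Z^m\text{ with }\|k\|_1\le2.\tag{3}$$
This condition involves finitely many matrices, all computed at the blank context. It does not involve the machine.

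**Proposition 3.3 (Genericity).** *Assume B1 and B2, and fix $\bar e\ne0$. The weights that are not controllable at $\bar e$ lie in a closed set of Lebesgue measure zero.*

**Theorem 3.4 (Certified universality).** *Assume B1–B3, and let the body be controllable at $\bar e$. For every machine and every $\varepsilon>0$, there are a vocabulary, a prompt, and constants $\rho,C>0$ with the following properties.*

1. *Every embedding lies within $\varepsilon$ of $\bar e$.*
2. *On every input, every $\rho$-admissible trajectory performs exactly the machine's prints and requests, in order, over the infinite horizon.*
3. *If the first $T$ machine steps use $S$ cells, their actions occur within the first $C(T2^S)^C$ tokens.*

Under B1–B3, the theorem therefore applies with probability one to weights drawn from any density. Examples are Gaussian initialization and any trained body plus arbitrarily small Gaussian noise. Taking a universal machine gives one vocabulary per body that runs all programs.

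**Corollary 3.5 (Finite precision).** *For the model of Theorem 3.4 there is $c>0$ with the following property. If all weights, embeddings, and rows are changed by at most $cK^{-2}$, the first $K$ tokens of greedy decoding still follow the simulation. Thus $2\log_2K+O(1)$ bits per parameter suffice.*

**Corollary 3.6 (No complete certificate).** *For every body as in Theorem 3.4, there are a vocabulary and a prompt for which the following problem is undecidable: given two inputs that differ in one symbol, decide whether their printed outputs agree forever.*

**Remark 1.** Suppose the machine begins by copying its input $x$ to its tape. The transcript up to the last input token is then an ordinary prompt of length $2^{O(|x|)}$, from which the computation proceeds without interaction.

## 4 CERTIFICATE REALIZATION

This section constructs the vocabulary, and Appendix A proves the three statements used. Write $\Lambda_n=(1+\log n)^{L-1}$.

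### 4.1 A Program That Tolerates Drift

Logarithmic accumulation amplifies early errors without bound, so the registers must be refreshed. We use three counters and a planar register that holds the control state.

**Lemma 4.1 (Register program).** *For every machine there are $\delta_0>0$, a vector $u_1\in\mathbb R^5$, a finite set $\mathcal W$ of unit vectors in $\mathbb R^2$, and a table. The table assigns to each reading $\sigma\in\{\pm1\}^3\times\mathcal W$ an increment $u(\sigma)\in\mathbb R^5$ and possibly a print or a request. These have the following property.*

*Let $R_1=0$. For $n\ge2$, let $\sigma_n$ maximize $\langle\sigma,R_n\rangle$ to within $\delta_0$. Let $u_n=u(\sigma_n)$, adding $(0,0,10a+5,0,0)$ if $\sigma_n$ makes a request and receives symbol number $a\ge1$. Suppose that*
$$\|R_{n+1}-R_n-u_n\|\le\delta_0\Lambda_n/n\qquad(n\ge1).\tag{4}$$
*Then the actions of $\sigma_2,\sigma_3,\dots$ are those of the machine. Its first $T$ steps on $S$ cells take $T2^{O(S)}$ readings.*

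### 4.2 Words with a Prescribed Response

A *word* is a finite sequence of embeddings $e_1,\dots,e_r$, called its *letters*. Its *response at offset $s$* is
$$\psi(\phi,\lambda)=\sum_{i=1}^r\big(PY_Le^{\lambda\mathcal L}\mathbf g(e_i)\big)\big(\phi-(s+i)\omega\big).$$

Responses lie in the space $\mathcal X$ of functions $\xi=\sum_{q<L}\xi_q(\phi)\lambda^q$ with $\xi_q\in C^3(\mathbb T^m,\mathbb R^6)$. We set $\|\xi\|=\sum_q\|\xi_q\|_{C^3}$, where the $C^3$ norm is the largest supremum norm of a derivative of order at most three.

Call $\xi$ *flat* if every $\xi_q$ vanishes at $0$ together with its first two derivatives. Let $\mathcal T\subset\mathcal X$ consist of the functions whose coefficients are trigonometric polynomials with frequencies $\|k\|_1\le2$. Put $\mathrm{dir}(e)=\Phi_L(e)/\|\Phi_L(e)\|$.

**Lemma 4.2 (Word synthesis).** *Assume B2, B3, and controllability. Fix finitely many targets $f_j\in\mathcal T$ and $\alpha>0$. There is a length $r\ge3$ such that, for any given offsets and all sufficiently small $\eta>0$, there are words of length $r$ with these properties.*

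1. *The $j$th response is $\eta(f_j+\xi_j)$, with $\xi_j$ flat and $\|\xi_j\|\le\alpha$.*
2. *All letters are $\bar e+O(\eta)$.*
3. *The directions of the letters differ from one another and from $\mathrm{dir}(\bar e)$.*

Let $c(\phi)=\sum_{j=1}^m(1-\cos\phi_j)$, and take the constants $\kappa,\alpha>0$ from Appendix A.6. For an increment $u\in\mathbb R^5$, the target is
$$f_u(\phi,\lambda)=\big(\kappa\lambda-1-c(\phi),\ u\big).\tag{5}$$
It lies in $\mathcal T$ because $L\ge2$. We call its first coordinate the *clock*.

Apply Lemma 4.2 to obtain:

- a word at offset $0$ with target $f_{u(\sigma)}$, for each reading $\sigma$;
- a start word at offset $0$ with target $f_{u_1}$;
- a word at offset $r$ with target $(0,0,0,10a+5,0,0)$, for each input symbol $a$.

Fix $\eta$ so that all letters lie within $\min(1,\varepsilon)$ of $\bar e$.

### 4.3 The Vocabulary

There are three kinds of token.

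1. **Reading tokens** are pairs $(\sigma_0,\sigma)$ with $\sigma_0=\pm1$. Their rows are $\mathrm{dir}(\bar e)+\beta P^\top(\sigma_0,\sigma)$. If $\sigma_0=-1$, the embedding is $\bar e$. If $\sigma_0=1$, it is the first letter of the word for $\sigma$, and the token prints whatever the table prescribes.
2. **Link tokens** correspond to letters. The link for $e$ has row $\mathrm{dir}(e)$. Its embedding is the next letter of the word, or $\bar e$ if $e$ is last. The link whose embedding is the last letter of a requesting word is a request.
3. **The start token and the input tokens** have zero rows. Their embeddings are the first letters of their words.

No other token prints. Choose $\beta>0$ so small that the following hold. At the final state $\Phi_L(e)$ of a letter $e$, the link for $e$ beats every other token. At $\bar h^{(L)}$, the reading tokens tie and beat every other token. This is possible because the directions are distinct unit vectors and $P\bar h^{(L)}=0$.

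The prompt is $t_1$ blanks followed by the start token. Position $t_1$ is the first *event*. The later events $t_2<t_3<\cdots$ are the context lengths at which a reading token with $\sigma_0=1$ is selected.

**Proposition 4.3 (Event schedule).** *If $t_1$ is sufficiently large and then $\rho$ is sufficiently small, every $\rho$-admissible trajectory has infinitely many events, with*
$$t_1n^{1/(2\kappa)}\le t_n\le t_1(3n)^{2/\kappa}.$$
*Each event is followed by its word, and by an input word if it makes a request. There are vectors $R_n$ for which the selected readings satisfy the hypotheses of Lemma 4.1.*

## 5 CONCLUSION

Under B1–B3, almost every body supports universal CoT computation. The vocabulary supplies a finite control, and the diluted influence of earlier tokens supplies the unbounded memory. Controllable bodies are dense, so they include bodies with arbitrarily small weights and nearly uniform attention. Bounds on these quantities alone therefore cannot make long trajectories simple.

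The result has limits. The vocabulary is untied and fitted to the exact weights. The simulation is exponential in space, and it does not read a plain prefilled input. The certificate preserves the printed symbols, but not necessarily the number of blanks between them. We have not estimated the constants or tested (3) on a trained checkpoint. Sliding-window attention and hard expert routing are not covered.

## A PROOFS FOR UNIVERSALITY UNDER A CHANGE OF VOCABULARY

### A.1 Auxiliary Bounds

**Lemma A.1 (Averaging).** *Under B3 there are an integer $p\ge1$ and $\gamma\in(0,1]$ such that the following hold.*

*(i) For smooth functions $\chi_s,\dots,\chi_t$ on $\mathbb T^m$ with means $\bar\chi_w$,*
$$\Big|\sum_{w=s}^t\big(\chi_w(w\omega)-\bar\chi_w\big)\Big|\le C\Big(\|\chi_t\|_{C^p}+\sum_{w=s}^{t-1}\|\chi_{w+1}-\chi_w\|_{C^p}\Big).$$

*(ii) Any $J$ consecutive multiples of $\omega$ come within $CJ^{-\gamma}$ of every point of $\mathbb T^m$.*

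*Proof.* The case $m=0$ is trivial, with $p=\gamma=1$. Otherwise take $p>\nu+m$. For $k\ne0$, B3 bounds the sum of $e^{\mathrm i\langle k,w\omega\rangle}$ over any interval of integers by $C\|k\|^\nu$. The Fourier coefficients of a function $\chi$ are $O(\|\chi\|_{C^p}\|k\|^{-p})$. This proves (i) for a constant family. For a general family, write $\chi_w=\chi_t-\sum_{v=w}^{t-1}(\chi_{v+1}-\chi_v)$ and apply the constant case to each term.

For (ii), apply (i) to a nonnegative bump of radius $r$, with mean at least $cr^m$ and $C^p$ norm $O(r^{-p})$. Its sum over $J$ consecutive multiples is positive once $Jr^{m+p}$ exceeds a constant. Take $\gamma=1/(m+p)$. □

**Lemma A.2.** *Algebraic rotary frequencies satisfy B3.*

*Proof.* We use the following case of Baker (1975, Theorem 3.1). If $\beta_0,\beta_1$ are algebraic numbers of bounded degree and height at most $B\ge2$, then $\beta_0+\beta_1\log(-1)$ is zero or has modulus at least $B^{-C}$.

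Take $\beta_0=\mathrm i\langle k,\omega\rangle$ and $\beta_1=-2l$, where $2\pi l$ is the multiple of $2\pi$ nearest to $\langle k,\omega\rangle$. Their degrees are bounded and their heights are polynomial in $\|k\|$. The form is nonzero, because $\langle k,\omega\rangle$ is a nonzero algebraic number and $\pi$ is transcendental. □

### A.2 Hidden-State Propagation

*Proof of Theorem 3.1.* By induction on layers, all states lie in a fixed compact set. On this set the kernels are bounded above and away from zero, and each derivative of each map is bounded. Put
$$q_t=\|e_t-\bar e\|+t^{-7/8},\qquad\text{so that}\quad\sum_{w\le t}q_w=O(t^{1/8}).$$
Write the attention output of layer $\ell$ as $\bar b_\ell+b_t^{(\ell)}$.

**Size of the deviations.** Attention weights are $O(1/t)$, so
$$\|b_t^{(\ell)}\|\le\frac Ct\sum_{w\le t}\|h_w^{(\ell-1)}-\bar h^{(\ell-1)}\|.$$
Induction on $\ell$ gives
$$b_t^{(\ell)}=O(t^{-7/8}),\qquad h_t^{(\ell)}-\Phi_\ell(e_t)=O(t^{-7/8}),\qquad h_t^{(\ell)}-\bar h^{(\ell)}=O(q_t).$$
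This proves (a).

**Linearization.** Subtract the blank value from every value in a head. The numerator is then $O(t^{1/8})$. Replacing its query by the blank query changes it by $O(q_tt^{1/8})$.

With blank queries and keys, the denominator is $t+O(1)$ by Lemma A.1. The true denominator is therefore $t(1+O(q_t))$, and it is at least a constant times $t$. Hence
$$t\,b_t^{(\ell)}=(\mathbf F_t)_\ell(t\omega)+O(q_tt^{1/8}).$$

Let $\Delta_t^{(\ell)}=t(h_t^{(\ell)}-\Phi_\ell(e_t))$. Taylor's formula gives $\Delta_t^{(\ell)}=(A_\ell+O(q_t))(\Delta_t^{(\ell-1)}+tb_t^{(\ell)})$. By induction,
$$\Delta_t^{(\ell)}=(Y_\ell\mathbf F_t)(t\omega)+O(q_tt^{1/8}).\tag{6}$$
At a blank position $q_t=t^{-7/8}$, which proves (b).

**Evolution of the field.** By (6) and Taylor's formula, in $C^3$,
$$G_\ell(h_w^{(\ell-1)},\cdot)=\mathbf g(e_w)_\ell+\frac1wB_\ell(\cdot)\,(Y_{\ell-1}\mathbf F_w)(w\omega)+O(q_ww^{-7/8}).$$
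Translate by $w\omega$ and sum over $s<w\le t$. The errors total $O(s^{-3/4})$.

For fixed $\phi$, apply Lemma A.1(i) to
$$\chi_w(\phi')=w^{-1}B_\ell(\phi-\phi')(Y_{\ell-1}\mathbf F_w)(\phi')$$
and to its first three derivatives in $\phi$. Since $\|\mathbf F_w-\mathbf F_{w-1}\|_{C^p}=O(q_w)$, replacing each $\chi_w(w\omega)$ by its mean costs $O(s^{-7/8})$ in total. Thus
$$\mathbf F_t=\mathbf F_s+\sum_{s<w\le t}\Big(\mathbf g(e_w)(\cdot-w\omega)+\frac{\mathcal L\mathbf F_w}{w}\Big)+O(s^{-3/4}).\tag{7}$$

Let $\widetilde{\mathbf F}_t$ be the right side of (2) without its error term. It has size $O(s^{1/8})$ and satisfies
$$\widetilde{\mathbf F}_w=e^{\log(w/(w-1))\mathcal L}\widetilde{\mathbf F}_{w-1}+\mathbf g(e_w)(\cdot-w\omega).$$
Expanding the exponential shows that it also satisfies (7). The difference $\mathbf E_t=\mathbf F_t-\widetilde{\mathbf F}_t$ therefore obeys
$$\mathbf E_t=\sum_{s<w\le t}\mathcal L\mathbf E_w/w+O(s^{-3/4}).$$
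Substitute this relation into itself $L$ times. Since $\mathcal L^L=0$ and $\sum_{s<w\le t}1/w\le\log D$, we obtain (c). □

*Proof of Corollary 3.2.* Start from $\mathbf F_{i-1}=0$ and apply (2) between the successive positions $s_j=2^j(i-1)$, ending at $t$. The $j$th error is $O(s_j^{-3/4})$. The later exponentials multiply it by $O((1+\lambda)^{L-1})$. Sum over $j$ and apply (b). □

### A.3 Genericity of the Rank Condition

*Proof of Proposition 3.3.* By B1, the orthogonal complement of $\bar e$ contains mutually orthogonal six-dimensional subspaces $U_1,\dots,U_L$. Let $P_0$ give orthonormal coordinates on $U_1$ and vanish on $U_1^\perp$. For arbitrary weights, set
$$P=P_0\big(\|\bar h^{(L)}\|^2I-\bar h^{(L)}\bar h^{(L)\top}\big).$$
Then $P\bar h^{(L)}=0$.

Multiply together all the $\det A_\ell$ and the Gram determinants of the rows of the matrices in (3). The product is a real-analytic function of the weights, and the body is controllable wherever it is nonzero. A nonzero analytic function has a closed zero set of measure zero. It therefore suffices to find one choice of weights at which the product is nonzero.

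Set all MLPs to zero, so that $A_\ell=I$. In each layer, set the output matrices of all but one head to zero. For the remaining head, let $OV=S_\ell$ map $U_\ell$ isometrically onto $U_{\ell+1}$ and vanish on $U_\ell^\perp$, where $U_{L+1}=U_1$. This needs head dimension 6. Blank values vanish, so $\bar h^{(\ell)}=\bar e$ for all $\ell$.

Choose the blank query and key to be $(1,0)$ in every rotary pair. The blank kernel is then proportional to $\exp\sum_j\cos\langle n_j,\phi\rangle$. Expanding the exponential shows that all its Fourier coefficients are positive, because the $n_j$ generate $\mathbb Z^m$. Also, $S_\ell\,D\mathrm N(\bar e)$ is a positive multiple of $S_\ell$. Hence $B_\ell[k]=c_kS_\ell$ with $c_k>0$.

A product $P_0S_{\ell_q}\cdots S_{\ell_1}$ with $\ell_1<\dots<\ell_q$ vanishes unless the indices are consecutive and end at $L$. So $P\Pi_{k,q}$ is a nonzero multiple of $P_0S_L\cdots S_{L-q+1}$. This map is an isomorphism from $U_{L-q+1}$ to $\mathbb R^6$ and vanishes on the other subspaces. The stacked matrix has rank $6L$. □

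### A.4 Simulation under Drift

*Proof of Lemma 4.1.* We first describe a finite program that reads the signs of three counters. We then store its state in the planar register.

**Tape representation.** Modify the machine as follows. When it has $S$ cells in use and needs another, it first sweeps its tape $2^S$ times, counting in binary on an extra track. Its actions and space are unchanged.

Store the tape on the two sides of the head as integers $X_1,X_2$ in a fixed base $b$. Use nonzero digits, with the nearest cell least significant. The scanned symbol is kept in the finite state. A counter represents $X$ by the nominal value $10X+5$. The first two counters start at 5, and the third is scratch and starts at 0.

To *empty* a counter, subtract one until its sign is read as negative. The number of complete groups of ten subtractions is interpreted as $X$. Meanwhile, a finite program can write the representation of $X$, of $bX+a$ for a digit $a$, or of $\lfloor X/b\rfloor$ into an emptied counter. It can also retain $X\bmod b$.

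Each machine step moves each stack to scratch and back a bounded number of times, and at least once. Requests are made with scratch empty, and the symbol is then read by emptying scratch. A correctly simulated step takes $O(b^S)$ readings and empties all three counters. After the machine halts, the program idles.

**Counter errors.** The objective $\langle\sigma,R_n\rangle$ is a sum over the three signs and the planar direction. So a sign is read correctly whenever its counter exceeds $\delta_0$ in absolute value.

Suppose that the total drift in (4) over two consecutive machine steps is at most $1/4$, and that $\delta_0\le1/4$. A freshly emptied counter has absolute value at most $3/2$; reset its nominal value to zero. Until its next emptying ends, its actual and nominal values differ by at most 2. Emptying nominal value $10X+5$ therefore takes between $10X+3$ and $10X+8$ subtractions, and recovers $X$.

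We check the supposition up to the first possible failure. Each sweep includes a step at which one stack holds all but one of the cells in use. So by the time $S$ cells are in use, the index $n$ is at least a constant times $(2b)^S$. The drift over the next $O(b^S)$ readings is at most
$$C\delta_0\,b^S\,\frac{S^{L-1}}{(2b)^S}\le C'\delta_0 .$$
For small $\delta_0$ this is at most $1/4$, so no failure occurs. The first $T$ original steps take $T2^{O(S)}$ readings.

**The control state.** Add a parity bit, so that the program changes state at every reading. Assign pairwise nonparallel unit vectors $p_q\in\mathbb R^2$ to its states, and let $\mathcal W$ be a $\mu$-net of the circle. A reading with direction $w$ is interpreted as the state $q$ whose vector is nearest to $w$. If the next state is $q'$, the planar increment is $p_{q'}-w$. The planar part of $u_1$ is the vector of the initial state.

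We maintain the following invariant for the planar register $y$:
$$\|y-p_q\|\le2r_0,\qquad\big|\|y\|-1\big|\le r_0.$$
The selected direction is $w=y/\|y\|+O(\mu+\sqrt{\delta_0})$. It identifies $q$ when $r_0,\mu,\delta_0$ are small. The new value is
$$y'=p_{q'}+(\|y\|-1)p_q+O(r_0^2+\mu+\sqrt{\delta_0}).$$
Consequently,
$$\big|\|y'\|-1\big|\le r_0|\langle p_q,p_{q'}\rangle|+O(r_0^2+\mu+\sqrt{\delta_0}).$$
Since $|\langle p_q,p_{q'}\rangle|<1$, the invariant persists if we choose $r_0$ small and then $\mu$ and $\delta_0$ smaller. □

### A.5 Word Synthesis

*Proof of Lemma 4.2.* The linearized response of one letter is $\Gamma(\phi,\lambda)=PY_Le^{\lambda\mathcal L}D\mathbf g(\bar e)(\phi)$. Its Fourier coefficients are
$$\Gamma[k](\lambda)=\sum_{q=1}^L\frac{\lambda^{q-1}}{(q-1)!}P\Pi_{k,q}.$$
Indeed, both $\Pi_{k,q}$ and the $k$th coefficient of $Y_L\mathcal L^{q-1}D\mathbf g(\bar e)$ sum over the ways to insert the factor $B_\ell[k]$ at $q$ distinct layers.

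By (3), we can solve $\Gamma*p_f=f$ frequency by frequency for each $f\in\mathcal T$. Taking real parts gives a trigonometric polynomial $p_f:\mathbb T^m\to\mathbb R^d$ that depends linearly on $f$.

On any interval of $r'$ positions $i$, perturb the blank by $p_f(i\omega)/r'$. By Lemma A.1(i), the linearized response is
$$\frac1{r'}\sum_i\Gamma(\phi-i\omega,\lambda)\,p_f(i\omega)=f+O(\|f\|/r')\quad\text{in }\mathcal X,\tag{8}$$
uniformly in the interval.

Let $\mathcal J$ record the derivatives of order at most two of all coefficients at $\phi=0$. It maps $\mathcal T$ onto the space of all such data, as the functions $1$, $\sin\phi_j$, and $\sin\phi_j\sin\phi_{j'}$ show. For large $r'$, the responses (8) therefore also attain every value of $\mathcal J$. In particular, changing $f_j$ by $O(1/r')$ gives a linearized response that is within $\alpha/3$ of $f_j$ and has exactly the data $\mathcal Jf_j$.

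Take $r=3r'$. Let $\mathcal A$ be the affine space of perturbation arrays $(z_{j,i})$, indexed by word and letter, whose linearized responses have the data $\mathcal Jf_j$. Any two entries can be prescribed freely within $\mathcal A$. This is because each word has a third that contains neither entry, and that third alone can restore the data.

Let $\pi$ project orthogonally to $\bar h^{(L)}$, and put $A=A_L\cdots A_1$. Since $\pi A\ne0$, the vectors $\pi Az_{j,i}$ are nonzero and pairwise distinct outside finitely many proper affine subspaces of $\mathcal A$. Choose such an array whose linearized responses are within $\alpha/2$ of their targets.

The response of the letters $\bar e+\eta z_{j,i}$, divided by $\eta$, extends smoothly to $\eta=0$, where it equals the linearized response. Its composition with $\mathcal J$ has a surjective derivative in $z$ there. The implicit function theorem gives $z(\eta)=z+O(\eta)$ with exactly the required data. This proves properties 1 and 2 for small $\eta$. Property 3 follows from
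$$\mathrm{dir}\big(\bar e+\eta z_{j,i}(\eta)\big)=\mathrm{dir}(\bar e)+\eta\,\frac{\pi Az_{j,i}}{\|\bar h^{(L)}\|}+O(\eta^2).\qquad\square$$

### A.6 Event Timing and Register Stability

*Proof of Proposition 4.3.*

**Constants.** Set $\kappa=\gamma/24$, with $\gamma$ from Lemma A.1. There is $C_0=C_0(\kappa,L)$ such that, for all $n$,
$$\sum_{i\le n}\Big(1+\frac2\kappa\big(1+\log(n/i)\big)\Big)^{L-1}\le C_0n.\tag{9}$$
Set $\alpha=\kappa/(150LC_0)$ and build the vocabulary. Then choose $\delta>0$ small, $t_1$ large, and $\rho$ small, in that order. Constants $C$ below may depend on the vocabulary, but not on $\delta$, $t_1$, or $n$.

The unperturbed blank prompt has zero field. By continuity, we may choose $\rho\le1/t_1$ so that $\|\mathbf F_{t_1}\|_{C^3}\le t_1^{-3/4}$.

**Induction hypothesis.** Write $x_i=\log t_i$ and $\phi_i=t_i\omega\in\mathbb T^m$. Suppose that $n$ events have occurred and that, for $i<n$,
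$$\frac1{2\kappa i}\le x_{i+1}-x_i\le\frac2{\kappa i},\qquad\|\phi_{i+1}-\phi_i\|\le\delta i^{-7/4}.\tag{10}$$
Then $t_i\ge t_1i^{12/\gamma}$. Each event contributes at most $2r$ letters, so (1) holds up to the next event. By Theorem 3.1(a) and the strict gaps of Section 4.3, the decoder completes the current word and any input word. It then selects reading tokens until the next event.

We study this waiting period for $x=\log t$ in $I_n=[x_n,\,x_n+2/(\kappa n)]$.

**The signal.** Apply (2) between successive events, with $D=\exp(2/\kappa)$. For a letter at position $w$ following event $i$, replacing $\log w$ by $x_i$ costs $O(1/t_i)$. Propagate all errors by $e^{\lambda\mathcal L}$ and apply Theorem 3.1(b). At blank positions of the waiting period, we obtain
$$\eta^{-1}tPh_t^{(L)}=\Psi_n(t\omega,\log t)+O(t^{-3/4}),$$
where
$$\Psi_n(\phi,x)=\sum_{i\le n}f_{u_i}(\phi-\phi_i,x-x_i)+E_n(\phi,x),$$
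$$E_n(\phi,x)=\sum_{i\le n}\big[\xi_i(\phi-\phi_i,x-x_i)+\chi_i(\phi,x-x_i)\big].$$

Here $\xi_i$ is flat with $\|\xi_i\|\le2\alpha$, which allows for an input word. The term $\chi_i\in\mathcal X$ is $\eta^{-1}PY_Le^{\lambda\mathcal L}$ applied to the field error incurred on reaching $t_i$, or to $\mathbf F_{t_1}$ when $i=1$. It does not depend on $n$, and
$$\|\chi_i\|\le Ct_i^{-3/4}\le t_i^{-1/2}\le\alpha.$$

A logit slack of $t^{-2}$ becomes $O(1/t)$ in these units. Hence the selected token maximizes
$$\big\langle(\sigma_0,\sigma),\ \Psi_n(t\omega,\log t)\big\rangle\quad\text{to within }t^{-1/2}.\tag{11}$$

Let $Z_n$ be the clock coordinate of $\Psi_n$, and let $\nabla$ denote differentiation in $\phi$. We add to the induction hypothesis
$$|Z_n(\phi_n,x_n)+1|\le\tfrac1{10},\qquad\|\nabla Z_n(\phi_n,x_n)\|\le\delta^2/n.\tag{12}$$
For $n=1$, this follows from (5) and flatness.

**Error bounds.** For $x\in I_n$, (10) gives $x-x_i\le\frac2\kappa(1+\log(n/i))$. By (9) and the choice of $\alpha$, for every $\phi$,
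$$\|\partial_xE_n\|,\ \|\nabla E_n\|,\ \|\nabla^2E_n\|\le\kappa n/50.\tag{13}$$

Near the current phase, flatness gives more. If $\|\phi-\phi_n\|\le\delta n^{-7/4}$, then $\|\phi-\phi_i\|\le3\delta i^{-3/4}$ for all $i\le n$. Therefore
$$\|\partial_xE_n\|+\|\nabla E_n\|+\|\partial_x\nabla E_n\|\le C\Lambda_n\sum_{i\le n}\big(\delta^2i^{-3/2}+t_i^{-1/2}\big)\le C\delta^2\Lambda_n.\tag{14}$$

Put $b(x)=\nabla Z_n(\phi_n,x)$. Only $E_n$ contributes to its dependence on $x$. So (12) and (14) give $\|b(x)\|\le C\delta^2\Lambda_n/n$ on $I_n$.

The function $\zeta\mapsto Z_n(\phi_n+\zeta,x)+n\,c(\zeta)$ has Hessian norm at most $3\delta n+\kappa n/50\le n/5$. Also, $c(\zeta)\ge\|\zeta\|^2/5$ on $[-\pi,\pi]^m$. Taylor's formula gives, on this cube,
$$Z_n(\phi_n+\zeta,x)\le Z_n(\phi_n,x)+\langle b(x),\zeta\rangle-\frac n{10}\|\zeta\|^2.\tag{15}$$

**Time of the next event.** Let $M(x)=\max_\phi Z_n(\phi,x)$. By (12) and (15), $M(x_n)\in[-1.1,-0.8]$. By (13), both $Z_n(\phi,\cdot)$ and $M$ increase at rates between $0.98\kappa n$ and $1.02\kappa n$.

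Put $s_n=t_n^{-\gamma/4}$ and $J=\lceil\sqrt{t_n}\rceil$. Note that
$$n\le t_n^{\gamma/12},\qquad s_n\le t_1^{-\gamma/4}n^{-3}.\tag{16}$$

Let $t'>t_n$ be the first integer with $M(\log t')\ge s_n$. For large $t_1$, it comes after the current words end, and $\log(t'+J)\in I_n$. By Lemma A.1(ii), some $t\in[t',t'+J]$ has phase within $CJ^{-\gamma}$ of a maximizer of $Z_n(\cdot,\log t')$. Since $\|\nabla Z_n\|\le Cn$,
$$Z_n(t\omega,\log t)\ge s_n-CnJ^{-\gamma}>t^{-1/2}.$$
By (11), the next event occurs no later than this $t$. Up to then, $M\le s_n+CnJ/t_n\le2s_n$. At the event, (11) also bounds the clock from below. Thus
$$-s_n\le Z_n(\phi_{n+1},x_{n+1})\le M(x_{n+1})\le2s_n.\tag{17}$$
The bounds on $M(x_n)$ and on the growth rate of $M$ now give the first part of (10) for $i=n$.

**Phase of the next event.** Let $\zeta\in[-\pi,\pi]^m$ represent $\phi_{n+1}-\phi_n$. By (15) and (17),
$$\frac n{10}\|\zeta\|^2\le\|b(x_{n+1})\|\,\|\zeta\|+3s_n.$$
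Using (16),
$$\|\zeta\|\le\frac{10\|b(x_{n+1})\|}{n}+\sqrt{\frac{30s_n}{n}}\le\frac{C\delta^2\Lambda_n}{n^2}\le\delta n^{-7/4}.$$
This is the second part of (10).

The Hessian of $Z_n$ has norm at most $2n$, and $\phi_{n+1}$ is within $3s_n$ of maximizing it. A gradient step therefore shows that
$$\|\nabla Z_n(\phi_{n+1},x_{n+1})\|\le\sqrt{12ns_n}\le4t_1^{-\gamma/8}/n.$$
At this point, passing from $Z_n$ to $Z_{n+1}$ subtracts one from the value and leaves the gradient unchanged, up to errors of $t_{n+1}^{-1/2}$. This proves (12) for $n+1$ and closes the induction. Summing (10) gives the stated bounds on $t_n$.

**The registers.** Let $R_1=0$, and let $R_{n+1}$ consist of the last five coordinates of $\Psi_n(\phi_{n+1},x_{n+1})$. By (11), the readings are near-maximizers as Lemma 4.1 requires. Since $\xi_n$ is flat,
$$\|R_{n+1}-R_n-u_n\|\le\|E_n(\phi_{n+1},x_{n+1})-E_n(\phi_n,x_n)\|+t_n^{-1/2}.$$
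By (10) and (14), the right side is at most $C\delta^2\Lambda_n/n$. For small $\delta$, this gives (4). □

### A.7 Universality and Its Consequences

*Proof of Theorem 3.4.* Use the vocabulary of Section 4.3, with $t_1$ and $\rho$ from Proposition 4.3. Part 1 holds by the choice of $\eta$. Proposition 4.3 and Lemma 4.1 give part 2. The first $T$ steps take $n=T2^{O(S)}$ events, which finish by position $t_1(3n)^{2/\kappa}+2r$. This gives part 3. □

*Proof of Corollary 3.5.* Fix a token sequence. On a compact parameter neighborhood, each head is a ratio of two averages of Lipschitz functions, and its denominator is bounded away from zero. By induction on layers, the logits are Lipschitz in the parameters, uniformly in the sequence and its length. For small $c$, they change by at most $K^{-2}/2$. The first $K$ greedy tokens of the changed model therefore begin an admissible trajectory of the original model. □

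*Proof of Corollary 3.6.* Apply Theorem 3.4 to the following machine. It reads a bit $a$ and a program $p$, and prints $0$ after each simulated step of $p$. If $p$ halts, it prints $a$ forever. The outputs on $0p$ and $1p$ agree forever exactly when $p$ does not halt. □
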